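# Predict then Subtract: An Exact Oracle Distribution for Learning Stable Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the main theorem behind Predict then Interpolate (PI; Bao et al., 2021). That theorem yields an unknown mixture of correct and wrong predictions in which one binary unstable feature is uncorrelated with the label. We keep its marginal-matching hypothesis, read conditionally on the stable feature. We drop conditional independence and label balance, and allow arbitrary feature spaces. We first show that the Bayes classifier of PI's pooled mistakes is the stable classifier wherever the environments differ. We then show that interpolation can fail to decorrelate a four-valued feature, whereas *subtracting* partitions removes every unstable correlation at once. The resulting min-max problem is solved by the stable classifier. If the matching hypothesis fails by $\epsilon$, the environments have gap $\tau$, and each supplies $N$ examples, our algorithm has excess worst-case error $O((\epsilon+\sqrt{d/N})/\tau)$ for well-specified classes of VC dimension $d$. This rate is minimax optimal. With $K$ labels, $K$ environments suffice under a rank condition, and $K-1$ do not.

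## 1 Introduction

Group distributionally robust optimization (DRO) can keep a classifier away from a spurious feature, provided that its groups disagree about how that feature relates to the label. PI builds such groups without annotation. It trains a classifier on each environment and splits the other environments into correct and wrong predictions.

The main result of Bao et al. (2021, Theorem 1) concerns a stable feature $X_1$, an unstable feature $X_2$ and a binary label $Y$. It assumes that the features are independent given $Y$, that $\sum_yP_e(x_2\mid y)$ is the same in both environments, that the classifiers are exact, and that labels are uniform in every partition. Its proof also takes $X_2$ to be binary. The conclusion is that $\mathrm{Cov}(X_2,Y)$ has opposite signs in the two sets of mistakes, so some interpolation has zero covariance. The coefficients are unknown. As those authors point out, the final classifier may still use $X_2$.

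In this work, we show that the matching hypothesis alone determines the stable classifier. Under this hypothesis, whatever likelihood a value of $X_2$ gains under one label, it loses under the other. The *size* of the change therefore carries no information about the label. It follows that the distribution proportional to $|P_1-P_2|$ has exactly the stable conditional $P(y\mid x_1)$.

Our algorithm, Predict then Subtract (PS), reaches this distribution without estimating densities. It trains one classifier to have different accuracies in the two environments. It then partitions both environments by correctness, subtracts corresponding partitions, and runs group DRO on the two differences.

We prove the following.

- **An explicit interpolation.** The stable classifier is Bayes optimal on PI's pooled mistakes. The original sign flip also holds without conditional independence or label balance (Theorem 1).
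- **An exact oracle.** For a non-binary feature, PI's interpolations may all be positively correlated (Proposition 2). The groups of PS flip every unstable correlation, their equal mixture is an exact oracle, and their min-max solution is stable (Theorem 2).
- **The optimal rate.** Assuming only that $X_1$ is stable, we bound the error of PS from finite samples and prove a matching lower bound (Theorem 3).
- **Many labels.** The number of environments needed equals the number of labels, whatever the dimension of $X_2$ (Theorem 4).

## 2 Related work

**Groups from mistakes:** The closest result is the theorem described above. Bao et al. (2022) restate it under the same hypotheses and use it to transfer unstable features between tasks. JTT (Liu et al., 2021), EIIL (Creager et al., 2021) and XRM (Pezeshki et al., 2024) infer groups from a single dataset. Wang et al. (2026) bound the oracle-group risk under an assumed alignment between inferred and true groups.

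The idea of our first stage is closest to GIC (Han & Zou, 2024), which trains a predictor whose relation to the label differs between two datasets. Maximizing an accuracy gap by flipping labels is the classical maximal-discrepancy device (Bartlett et al., 2002). Our contribution is the subtraction of the resulting partitions and the guarantees that follow.

**Balanced and signed distributions:** Puli et al. (2022) and Makar et al. (2022) reweight data so that an observed nuisance becomes independent of the label. We reach such a distribution without observing the nuisance. Risk extrapolation (Krueger et al., 2021) allows negative weights on whole environments, whereas our signs vary between examples. Subtracting densities to expose a hidden population is familiar from the complier distributions of Imbens & Rubin (1997). In that analogy, the environment is an instrument for the label.

**Identification from few environments:** Invariant risk minimization (Arjovsky et al., 2019) can require more environments than there are spurious dimensions (Rosenfeld et al., 2021). Fewer suffice in Gaussian models with linear mixing (Chen et al., 2022; Wang et al., 2022). For linear-Gaussian models, Zhou et al. (2026) obtain sample sizes that scale with the inverse square of an environment gap. Goddard & Xiang (2026) recover class probabilities from a pointwise linear system, using subsets of observed coordinates and unlabeled test data. These assumptions are not comparable with ours. We allow arbitrary distributions and arbitrary invertible mixing, and rely on the matching hypothesis instead.

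## 3 Method

We have two environments $E_1,E_2$ with distributions $P_1,P_2$. Until Theorem 4, labels lie in $\{-1,+1\}$. The features $X_1,X_2$ take values in arbitrary measurable spaces and have densities with respect to a product of $\sigma$-finite measures. As in the proofs of Bao et al., stability means that the law of $(X_1,Y)$ is shared:

$$P_e(x_1,x_2,y)=P(x_1)\,P(y\mid x_1)\,P_e(x_2\mid x_1,y).$$

The learner observes $X$, an **unknown** bimeasurable one-to-one function of $(X_1,X_2)$. Everything it computes depends only on the laws of $(X,Y)$, so we write $x=(x_1,x_2)$ in the analysis. Let $m(x_1)=\mathbb E[Y\mid x_1]$. The *stable classifier* is $f^*=\operatorname{sign}m$, where $\operatorname{sign}0=1$.

We will refer to two conditions.

- **(M)** $\sum_yP_e(x_2\mid x_1,y)$ does not depend on $e$.
- **(CI)** $P_e(x_2\mid x_1,y)=P_e(x_2\mid y)$ for every $e$.

Together they are exactly the two displayed hypotheses of the original theorem. We use each only where stated.

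### 3.1 Algorithm

We start from a question.

*What remains if we cancel everything that two environments have in common?*

The remainder consists of one region where $E_1$ has surplus mass and one where $E_2$ does. Under (M), these regions are the correct and the wrong predictions of a single classifier. Let $\hat P_e$ be the empirical distributions, and let $\mathcal H,\mathcal F$ be classes of classifiers.

**Stage 1:** Choose $\hat h\in\mathcal H$ to maximize the accuracy gap
$$\hat G(h)=\hat P_1(h(X)=Y)-\hat P_2(h(X)=Y).$$
This is empirical risk minimization with the labels of $E_2$ flipped.

**Stage 2:** Partition both environments by the correctness of $\hat h$, and subtract corresponding parts:
$$
\begin{aligned}
\hat L^{\checkmark}(f)&=(\hat P_1-\hat P_2)\big(\hat h(X)=Y,\ f(X)\ne Y\big),\\
\hat L^{\times}(f)&=(\hat P_2-\hat P_1)\big(\hat h(X)\ne Y,\ f(X)\ne Y\big).
\end{aligned}
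$$

**Stage 3:** Return $\hat f\in\mathcal F$ minimizing $\max\{\hat L^{\checkmark}(f),\hat L^{\times}(f)\}$.

### 3.2 A toy example

Take the example of Bao et al., coded in $\pm1$. The feature $x_1$ is a fair sign, and $y$ disagrees with it with probability $0.2$. The feature $x_2$ disagrees with $y$ with probability $0$ in $E_1$ and $0.1$ in $E_2$. Then
$$P_1(x,y)-P_2(x,y)=0.1\,x_2y\,P(x_1,y).$$
At the population level, Stage 1 returns $h(x)=x_2$. After normalization, the two differences are the distributions in which $x_2$ always agrees and always disagrees with $y$. Both retain $P(x_1,y)$. Their interpolations cover every possible flip probability, including those that reverse the training correlation.

**Remark 1:** The stable classifier can also be read from PI's own mistakes, when predictions are drawn from the true conditionals. Pool the two sets of mistakes. At $x=(1,1)$, the labels $+1$ and $-1$ have masses $0.4/37$ and $0.01$. At $x=(1,-1)$, they have masses $0.04$ and $0.4/13$. In both cases the majority label is $x_1$. Theorem 1 shows that this is a general phenomenon.

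### 3.3 Theoretical analysis

All proofs are in Appendix A. Let $\Delta_y(x)=P_1(x_2\mid x_1,y)-P_2(x_2\mid x_1,y)$, and split this shift into parts that are odd and even in the label:
$$u=\tfrac12P(x_1)(\Delta_+-\Delta_-),\qquad v=\tfrac12P(x_1)(\Delta_++\Delta_-).$$
Define the *gap* $\tau$, the *mismatch* $\epsilon$ and the conditional gap by
$$\tau=\tfrac12\int|u|\,dx,\qquad \epsilon=\tfrac12\int|v|\,dx,\qquad \tau(x_1)=\frac{\int|u|\,dx_2}{2P(x_1)}.$$
We assume $\tau>0$. Up to null sets, (M) says that $\epsilon=0$. In that case $\tau$ is the total variation distance between $P_1$ and $P_2$. Under (CI) with uniform labels, $\epsilon$ is the total variation distance between the two marginals of $X_2$.

**Proposition 1.** *The difference between the environments is*
$$P_1(x,y)-P_2(x,y)=P(y\mid x_1)\,\big(y\,u(x)+v(x)\big).\tag{1}$$
*With $t_+=\max\{t,0\}$, the functions*
$$D^{\checkmark}(x,y)=\frac{P(y\mid x_1)\,(yu(x))_+}{\tau},\qquad D^{\times}(x,y)=\frac{P(y\mid x_1)\,(-yu(x))_+}{\tau}$$
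*are probability densities. Under both, $(X_1,Y)$ has density $P(x_1,y)\,\tau(x_1)/\tau$.*

We write $P^*=\frac12(D^{\checkmark}+D^{\times})$ and $h^*=\operatorname{sign}u$.

**What the mistakes reveal:** We model PI as in Proposition 1 of Bao et al. The classifier of $E_i$ draws its prediction from $P_i(y\mid x)$. Its mistakes on $E_j$ then have unnormalized density
$$M_j^i(x,y)=P_j(x,y)\,P_i(-y\mid x).$$
Where $|m|=1$, the classifier outputs the certain label; this is automatic unless $P_i(x)=0$. Normalizing $M_j^i$ and $P_j-M_j^i$ gives the partitions $P_j^{i\times}$ and $P_j^{i\checkmark}$.

Let $\bar P\propto M_2^1+M_1^2$. This interpolation weights the two sets of mistakes by their error rates, which are observable.

**Theorem 1.** *Suppose (M) holds and $U=\{x:u(x)\ne0,\ |m(x_1)|<1\}$ is not null.*

*(a) The stable classifier $f^*$ is Bayes optimal for $\bar P$. Every Bayes optimal classifier for $\bar P$ agrees with $f^*$ almost everywhere on $U\cap\{m\ne0\}$.*

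*(b) On $U$, we have $\mathbb E[Y\mid x;P_1^{2\times}]=-\mathbb E[Y\mid x;P_2^{1\times}]$, and the left side has the sign of $u(x)$.*

*(c) If $X_2\in\{0,1\}$ and $\mathrm{Cov}(X_2,Y\mid x_1;P_1)\ge\mathrm{Cov}(X_2,Y\mid x_1;P_2)$ for all $x_1$, then*
$$\mathrm{Cov}(X_2,Y;P_2^{1\times})<0<\mathrm{Cov}(X_2,Y;P_1^{2\times}).$$

Part (c) contains the original theorem for binary $X_2$. Under (CI), a strict ordering of the unconditional covariances implies the conditional ordering. It also makes $U$ non-null, unless there are no mistakes at all.

Part (a) names the interpolation and identifies its optimal classifier, with no restriction on $X_2$. In part (c), however, the restriction cannot simply be removed.

**Proposition 2.** *There are environments satisfying (M) and (CI), with a four-valued real $X_2$ and uniform labels in every partition, such that*
$$\mathrm{Cov}(X_2,Y;P_1)>\mathrm{Cov}(X_2,Y;P_2)>0,$$
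*and $\mathrm{Cov}(X_2,Y)>0$ in every interpolation of $P_1^{2\checkmark},P_1^{2\times},P_2^{1\checkmark},P_2^{1\times}$.*

Thus an oracle for general features requires different groups. Subtraction provides them.

**Theorem 2.** *Suppose (M) holds. Run PS on the populations, with $\mathcal H$ the class of all measurable classifiers. The two differences in Stage 2 are the nonnegative measures $\tau D^{\checkmark}$ and $\tau D^{\times}$, and*
$$P^*=\frac{|P_1-P_2|}{2\tau}.$$
*These distributions have the following properties.*

*(a) (Every correlation flips.) For each $\phi(x)$ integrable in both environments, and almost every $x_1$ with $\tau(x_1)>0$,*
$$
\begin{aligned}
\mathrm{Cov}(\phi,Y\mid x_1;D^{\checkmark})&=-\mathrm{Cov}(\phi,Y\mid x_1;D^{\times})\\
&=\frac{\mathrm{Cov}(\phi,Y\mid x_1;P_1)-\mathrm{Cov}(\phi,Y\mid x_1;P_2)}{2\tau(x_1)}.
\end{aligned}
$$

*(b) (The oracle is exact.) $P^*(y\mid x_1,x_2)=P(y\mid x_1)$ wherever $u\neq0$.*

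*(c) (The min-max solution is stable.) Among all classifiers, $f^*$ minimizes*
$$W(f)=\max\{D^{\checkmark}(f(X)\ne Y),\ D^{\times}(f(X)\ne Y)\}.$$
*More precisely,*
$$W(f)-W(f^*)\ge\mathbb E_{P^*}\big[\,|m|\,\mathbf 1\{f\ne f^*\}\big].\tag{2}$$
*For the log loss, the min-max predictor is $P(y\mid x_1)$, uniquely up to $P^*$-null sets.*

*(d) If (CI) also holds, then $(X_1,Y)$ has its training law under $D^{\checkmark}$, $D^{\times}$ and $P^*$. Under $P^*$, $X_2$ is independent of $(X_1,Y)$. For $\phi=\phi(x_2)$, the identity in (a) holds without conditioning, with $\tau$ in place of $\tau(x_1)$.*

Under the hypotheses of the original theorem, we therefore obtain full independence, for $X_2$ of any dimension, at the known coefficients $(\frac12,\frac12)$. Part (c) supplies the guarantee on the final classifier that Remark 2 of Bao et al. notes is missing for PI.

**Finite samples and unmatched marginals:** The proofs of (a)–(d) do not use (M). Its role is to make $D^{\checkmark}$ and $D^{\times}$ observable. Hence $f^*$ minimizes $W$ for any pair of environments with $\tau>0$, and we can ask how nearly a learner can minimize it.

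**Theorem 3.** *Suppose we have $N$ independent examples from each environment, and let $d\ge1$.*

*(a) Assume neither (M) nor (CI). Let $\mathcal H$ and $\mathcal F$ have VC dimension at most $d$, and put $a_{\mathcal H}=\inf_{h\in\mathcal H}P^*(h\ne h^*)$. For a universal constant $C$, with probability at least $1-\beta$, PS satisfies*
$$W(\hat f)-\inf_{f\in\mathcal F}W(f)\le4a_{\mathcal H}+\frac1\tau\left(8\epsilon+C\sqrt{\frac{d+\log(1/\beta)}{N}}\right).$$

*(b) There are classes $\mathcal H,\mathcal F$ of VC dimension at most $d$ with the following property. For every $\tau\in(0,\frac14]$, every $\epsilon\ge0$ and every learning algorithm, there is an instance on which its output $\hat f$ satisfies*
$$\mathbb E\,W(\hat f)-W(f^*)\ge\frac1{48}\min\left\{1,\frac{\epsilon+\sqrt{d/N}}{\tau}\right\}.$$
*The instance has gap $\tau$, mismatch at most $\epsilon$ and uniform labels. It satisfies (CI), $h^*\in\mathcal H$ and $f^*\in\mathcal F$.*

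For well-specified classes, integrating (a) over $\beta$ shows that the bounds match up to a universal constant. Under (M), excess error $\alpha$ requires order $d/(\tau\alpha)^2$ examples, for small $\alpha$. Without (M), a worst-case error of order $\min\{1,\epsilon/\tau\}$ is unavoidable even with infinite data.

The bound also transfers to other test environments. Suppose $|m|\ge c>0$ and the test inputs have density $Q(x)\le\Lambda P^*(x)$. By (2),
$$Q(\hat f\ne f^*)\le\frac\Lambda c\,\big(W(\hat f)-W(f^*)\big),$$
however $X_2$ relates to the test label.

**More than two labels:** Let $Y\in\{1,\dots,K\}$, with $P(y\mid x_1)>0$. Given $n$ environments, let $B(x)$ be the $(n-1)\times K$ matrix with entries $P_e(x,y)-P_n(x,y)$.

**Theorem 4.** *Let $K\ge2$.*

*(a) Suppose $n=K$ environments satisfy (M), and $\Omega=\{x:\operatorname{rank}B(x)=K-1\}$ is not null. Let $b_y(x)$ be the absolute determinant of $B(x)$ with column $y$ removed. Then*
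$$P^*(x,y)\propto\frac{\big(\prod_{k=1}^Kb_k(x)\big)^{1/(K-1)}}{b_y(x)}\quad\text{on }\Omega,\qquad P^*=0\quad\text{elsewhere},$$
*defines a distribution with $P^*(y\mid x)=P(y\mid x_1)$ on $\Omega$. Under (CI), it preserves the law of $(X_1,Y)$ and makes $X_2$ independent of $(X_1,Y)$.*

*(b) For $n=K-1$, there are two models with the same observed distributions whose stable conditionals have disjoint sets of most likely labels on an event of probability $3/16$. Both models have uniform labels and satisfy (M) and (CI), and $B(x)$ has full row rank everywhere.*

The formula in (a) is homogeneous of degree one in the observed densities, so it does not depend on the reference measure or on the unknown mixing. For $K=2$, it reduces to $|P_1-P_2|$.

## 4 Conclusion

Under marginal matching, two environments determine the stable binary classifier wherever they differ. It is the Bayes classifier of PI's pooled mistakes and the min-max classifier of the subtracted partitions. Subtraction also gives an exact oracle distribution and attains the optimal rate, including the cost of violating the matching hypothesis.

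Our guarantees are statistical. They say nothing about inputs where the environments coincide, and we have not studied the computational cost or empirical performance of PS.

## References

- Arjovsky, M., Bottou, L., Gulrajani, I., and Lopez-Paz, D. Invariant risk minimization. arXiv:1907.02893, 2019.
- Bao, Y., Chang, S., and Barzilay, R. Predict then interpolate: A simple algorithm to learn stable classifiers. ICML, 2021.
- Bao, Y., Chang, S., and Barzilay, R. Learning stable classifiers by transferring unstable features. ICML, 2022.
- Bartlett, P., Boucheron, S., and Lugosi, G. Model selection and error estimation. *Machine Learning*, 2002.
- Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- Chen, Y., Rosenfeld, E., Sellke, M., Ma, T., and Risteski, A. Iterative feature matching: Toward provable domain generalization with logarithmic environments. NeurIPS, 2022.
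- Creager, E., Jacobsen, J.-H., and Zemel, R. Environment inference for invariant learning. ICML, 2021.
- Goddard, A. and Xiang, Y. Partial invariance for classification under structural causal models. arXiv:2611.02254, 2026.
- Han, Y. and Zou, D. Improving group robustness on spurious correlation requires preciser group inference. ICML, 2024.
- Imbens, G. and Rubin, D. Estimating outcome distributions for compliers in instrumental variables models. *Review of Economic Studies*, 1997.
- Krueger, D., et al. Out-of-distribution generalization via risk extrapolation (REx). ICML, 2021.
- Liu, E. Z., et al. Just train twice: Improving group robustness without training group information. ICML, 2021.
- Makar, M., et al. Causally motivated shortcut removal using auxiliary labels. AISTATS, 2022.
- Pezeshki, M., et al. Discovering environments with XRM. ICML, 2024.
- Puli, A., Zhang, L. H., Oermann, E. K., and Ranganath, R. Out-of-distribution generalization in the presence of nuisance-induced spurious correlations. ICLR, 2022.
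- Rosenfeld, E., Ravikumar, P., and Risteski, A. The risks of invariant risk minimization. ICLR, 2021.
- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Wang, H., Si, H., Li, B., and Zhao, H. Provable domain generalization via invariant-feature subspace recovery. ICML, 2022.
- Wang, Q., Li, Y., Huang, D., Gong, W., and Yang, L. ProME: Prototype-margin environments with repair-aware selection for group-robust learning. arXiv:2608.13190, 2026.
- Zhou, Y., et al. Is spurious correlation removal always learnable? ICML, 2026. arXiv:2606.12930.

## A Theoretical analysis

Write $\eta_y=P(y\mid x_1)$. For a label in $\{-1,+1\}$, any distribution satisfies
$$\mathrm{Cov}(\phi,Y)=\tfrac12\big(1-(\mathbb EY)^2\big)\big(\mathbb E[\phi\mid Y=1]-\mathbb E[\phi\mid Y=-1]\big),\tag{3}$$
where the right side is read as zero if $Y$ is constant. Applying this given $x_1$ in both environments yields
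$$\mathrm{Cov}(\phi,Y\mid x_1;P_1)-\mathrm{Cov}(\phi,Y\mid x_1;P_2)=\frac{1-m^2}{P(x_1)}\int\phi\,u\,dx_2.\tag{4}$$

### A.1 Proof of Proposition 1

By definition, $P(x_1)\Delta_y=yu+v$. Multiplying by $\eta_y$ gives (1).

Each $\Delta_y$ integrates to zero over $x_2$, and hence so does $u$. Its positive and negative parts therefore have equal integrals:
$$\int u_+\,dx_2=\int(-u)_+\,dx_2=P(x_1)\tau(x_1).$$
This gives the stated marginal for both densities. It has total mass one because $\int P(x_1)\tau(x_1)\,dx_1=\tau$. ∎

### A.2 Proof of Theorem 1

By (M), we have $v=0$, and
$$w(x)=\eta_+\eta_-P(x_1)\sum_yP_e(x_2\mid x_1,y)$$
does not depend on $e$. If $w(x)=0$, then either $|m|=1$ or $P_1(x)=P_2(x)=0$. In both cases there are no mistakes at $x$. If $w(x)>0$, then both $P_1(x)$ and $P_2(x)$ are positive. Note that $w>0$ on $U$.

Fix $x$ with $w(x)>0$. Substituting $P_2(x,y)=P_1(x,y)-y\eta_yu$ gives
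$$P_1(x,+)P_2(x,-)-P_1(x,-)P_2(x,+)=u\big(\eta_-P_1(x,+)+\eta_+P_1(x,-)\big)=uw.$$
Consequently,
$$\sum_yyM_1^2(x,y)=\frac{uw}{P_2(x)},\qquad\sum_yyM_2^1(x,y)=-\frac{uw}{P_1(x)}.\tag{5}$$

(a) Summing (1) over $y$ gives $P_1(x)-P_2(x)=mu$. Adding the two identities in (5), we obtain
$$\sum_yy\,(M_1^2+M_2^1)(x,y)=\frac{m\,u^2\,w}{P_1(x)P_2(x)}.$$
This is a positive multiple of $m$ on $U$. Off $U$, the left side is zero. A classifier is Bayes optimal exactly when it follows the sign of the left side almost everywhere that it is nonzero.

(b) By definition, $P_1(x)M_2^1(x,y)=P_2(x)M_1^2(x,-y)$. The two conditional label distributions are thus reflections of each other. The sign follows from (5).

(c) By (4), $u(x_1,1)\ge0$ whenever $|m|<1$. Also $u(x_1,0)=-u(x_1,1)$. Since $U$ is not null, (5) shows that under $P_1^{2\times}$,
$$A_1:=\mathbb E[Y\mathbf 1\{X_2=1\}]>0>\mathbb E[Y\mathbf 1\{X_2=0\}]=:A_0.$$
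With $\pi=P_1^{2\times}(X_2=1)$, the covariance is
$$A_1-\pi(A_1+A_0)=(1-\pi)A_1-\pi A_0>0.$$
Under $P_2^{1\times}$, both signs are reversed. ∎

### A.3 Proof of Proposition 2

Let $Y$ be uniform, $X_1\in\{\pm1\}$ and $X_2\in\{\pm1,\pm3\}$. Take the features independent given $Y$, with
$$P(x_1\mid y)=\frac{1+0.8x_1y}{2},\qquad P_e(x_2\mid y)=\frac{1+y\rho_e(x_2)}{4}.$$
The functions $\rho_e$ are odd, with
$$\rho_1(1)=0,\quad\rho_1(3)=0.5,\qquad\rho_2(1)=-1,\quad\rho_2(3)=0.8.$$
Conditions (M) and (CI) hold. The covariances are $0.75$ in $E_1$ and $0.7$ in $E_2$.

Every partition is invariant under $(x,y)\mapsto(-x,-y)$. Labels are therefore uniform in every partition and every interpolation. It suffices to show that $\mathbb E[X_2Y]>0$ in each partition.

Here $u=(\rho_1-\rho_2)/8$, $w=0.36/16$ and $P_e(x)=(1+0.8x_1\rho_e)/8$. Multiplying (5) by $x_2$ and summing over $x$ gives
$$\sum_{x,y}x_2y\,M_j^i(x,y)=0.09\sum_{z\in\{1,3\}}\frac{z\,(\rho_j(z)-\rho_i(z))}{1-0.64\rho_i(z)^2}.$$
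For $M_2^1$ and $M_1^2$ respectively, this equals
$$0.09\left(-1+\frac{0.9}{0.84}\right)=\frac9{1400},\qquad0.09\left(\frac1{0.36}-\frac{0.9}{0.5904}\right)=\frac{37}{328}.$$
The corresponding sums for the correct predictions are $0.7-9/1400$ and $0.75-37/328$. All four numbers are positive. ∎

### A.4 Proof of Theorem 2

We have $\mathbf 1\{h=y\}=(1+yh)/2$, and $P_1-P_2$ has total mass zero. By (1), the population accuracy gap is therefore
$$G(h)=\tfrac12\int h\,(u+mv)\,dx.\tag{6}$$
When $v=0$, its maximizers are the classifiers equal to $h^*$ almost everywhere on $\{u\ne0\}$. For any such $h$, (1) gives
$$\mathbf 1\{h=y\}(P_1-P_2)=\eta_y(yu)_+,\qquad\mathbf 1\{h\ne y\}(P_2-P_1)=\eta_y(-yu)_+.$$
These are $\tau D^{\checkmark}$ and $\tau D^{\times}$, and their sum is $\eta_y|u|=|P_1-P_2|$. The rest of the proof does not use (M).

(a) If $|m|=1$, all the covariances vanish. Otherwise, Proposition 1 gives $\mathbb E[Y\mid x_1;D^{\checkmark}]=m$ and
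$$D^{\checkmark}(x_2\mid x_1,y)=\frac{(yu)_+}{P(x_1)\tau(x_1)}.$$
Using (3) and $u_+-(-u)_+=u$, we get
$$\mathrm{Cov}(\phi,Y\mid x_1;D^{\checkmark})=\frac{1-m^2}{2P(x_1)\tau(x_1)}\int\phi\,u\,dx_2.$$
Comparison with (4) proves the formula. For $D^{\times}$, replace $u$ by $-u$.

(b) We have $P^*(x,y)=\eta_y|u(x)|/(2\tau)$, and only $\eta_y$ depends on $y$.

(c) By Proposition 1, a predictor that depends only on $x_1$ has the same risk under $D^{\checkmark}$, $D^{\times}$ and $P^*$. For any predictor, the larger of its two group risks is at least their average, which is its risk under $P^*$. Hence, by (b),
$$W(f)-W(f^*)\ge P^*(f\ne Y)-P^*(f^*\ne Y)=\mathbb E_{P^*}\big[|m|\mathbf 1\{f\ne f^*\}\big].$$
For a probabilistic predictor $g$ under log loss, the same argument bounds the excess worst-case risk below by $\mathbb E_{P^*}\mathrm{KL}\big(P(\cdot\mid X_1)\,\|\,g(\cdot\mid X)\big)$. This vanishes only if $g(y\mid x)=P(y\mid x_1)$ almost surely.

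(d) Under (CI), $u(x)=P(x_1)u_0(x_2)$ for some function $u_0$. Thus $\tau(x_1)=\tau$, and Proposition 1 gives the claim about the law of $(X_1,Y)$. Moreover,
$$P^*(x,y)=P(x_1,y)\,\frac{|u_0(x_2)|}{2\tau},$$
which proves independence.

Finally, $D^{\checkmark}(x_2\mid y)=(yu_0)_+/\tau$. By (3), the covariance of $\phi(X_2)$ and $Y$ under $D^{\checkmark}$ is $(1-(\mathbb EY)^2)\int\phi u_0/(2\tau)$, and under $D^\times$ it is the negative of this. Again by (3), the difference between the training covariances is $(1-(\mathbb EY)^2)\int\phi u_0$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** We use the VC inequality (see Boucheron et al., 2005, Section 3), under the usual measurability conventions. For a family of events of VC dimension at most $V$, with $V\ge1$, and $N$ independent samples, it states that with probability at least $1-\beta$,
$$\sup_A|\hat P(A)-P(A)|\le C_0\sqrt{(V+\log(1/\beta))/N},$$
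where $C_0$ is universal.

Consider the three families of events
$$\{h=y\},\qquad\{h=y,\ f\ne y\},\qquad\{h\ne y,\ f\ne y\}\qquad(h\in\mathcal H,\ f\in\mathcal F).$$
By Sauer's lemma, each cuts out at most $(10\mathrm e)^{2d}<2^{10d}$ subsets of any $10d$ points, so each has VC dimension below $10d$. Take a union bound over the three families and two environments. With probability at least $1-\beta$, the values of $\hat P_1-\hat P_2$ and $P_1-P_2$ on all these events differ by at most
$$\xi=C_1\sqrt{(d+\log(1/\beta))/N},$$
for a universal $C_1$. We work on this event.

Let $p(h)=P^*(h\ne h^*)$. Since $P^*(x)=|u|/(2\tau)$, we have $\frac12\int hu=\tau(1-2p(h))$. By (6),
$$\big|\hat G(h)-\tau(1-2p(h))\big|\le\xi+\epsilon\qquad\text{for all }h\in\mathcal H.$$
As $\hat h$ maximizes $\hat G$, it follows that
$$p(\hat h)\le a_{\mathcal H}+(\xi+\epsilon)/\tau.$$

For every $f\in\mathcal F$, $\hat L^{\checkmark}(f)$ is within $\xi$ of
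$$\int\sum_y\mathbf 1\{\hat h=y\}\mathbf 1\{f\ne y\}\,\eta_y\,(yu+v)\,dx.$$
Deleting $v$ changes this by at most $\int|v|=2\epsilon$. Replacing $\hat h$ by $h^*$ then changes it by at most $\int_{\hat h\ne h^*}|u|=2\tau p(\hat h)$. What remains is $\tau D^{\checkmark}(f\ne Y)$. The same argument applies to $\hat L^{\times}$. Therefore, uniformly over $\mathcal F$,
$$\big|\max\{\hat L^{\checkmark}(f),\hat L^{\times}(f)\}-\tau W(f)\big|\le3\xi+4\epsilon+2\tau a_{\mathcal H}.$$
The excess of the empirical minimizer is at most twice this bound divided by $\tau$. This proves (a) with $C=6C_1$.

**Lower bound.** We use Assouad's method (see Tsybakov, 2009). Fix $\gamma\in[0,\frac14]$ and $\theta\in\{0,1\}$, and put $s_1=1$, $s_2=-1$. Let $Y$ be uniform. The stable feature is $a\in\{\pm1\}$, and the unstable feature is $(k,b,t)\in\{1,\dots,d\}\times\{\pm1\}^2$. They are independent given $Y$, with
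$$P(a\mid y)=\frac{1+\gamma ay}{2},\qquad P_e(k,b,t\mid y)=\frac{1+\gamma by+s_e\tau t\,(y+\theta\gamma b)}{4d}.$$
These are positive probability distributions because $\gamma,\tau\le\frac14$. From the definitions,
$$m=\gamma a,\qquad u=\frac{\tau t}{4d},\qquad v=\frac{\theta\gamma\tau bt}{4d}.$$
So the gap is $\tau$, the mismatch is $\theta\gamma\tau$, $h^*=t$, and $P^*$ is uniform on the $8d$ inputs.

For $\sigma\in\{\pm1\}^d$, let the observed input be $(k,z,z',t)$, where $(z,z')=(a,b)$ if $\sigma_k=1$ and $(z,z')=(b,a)$ otherwise. The stable classifier $f_\sigma$ outputs $z$ if $\sigma_k=1$ and $z'$ otherwise. Take $\mathcal H=\{t\}$ and $\mathcal F=\{f_\sigma\}_\sigma$. Each has at most $2^d$ elements, and hence VC dimension at most $d$.

The joint density is
$$\frac1{16d}\Big[(1+\gamma ay)(1+\gamma by)+s_e\tau t\,\big(y+\gamma a+\theta\gamma b+\theta\gamma^2aby\big)\Big].\tag{7}$$
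We claim that, for each of the following two parameter choices, changing one coordinate $\sigma_k$ changes the law of the whole sample by at most $\frac12$ in total variation.

*First choice: $\theta=1$ and $\gamma=\min\{\frac14,\epsilon/\tau\}$.* The mismatch is at most $\epsilon$. Expression (7) is symmetric in $a$ and $b$, so the observed laws do not depend on $\sigma$.

*Second choice: $\theta=0$ and $\gamma=\min\{\frac14,\sqrt{d/N}/(5\tau)\}$.* The mismatch is zero. In each environment, changing $\sigma_k$ affects only the eight atoms $(k,z,z',t,y)$ with $z\ne z'$. By (7), each changes by $2\tau\gamma/(16d)$. Every atom has mass at least $\frac34\cdot\frac12\cdot\frac1{16d}$. The $\chi^2$ divergence for one example is thus at most $16\tau^2\gamma^2/(3d)$. Since $\mathrm{KL}\le\chi^2$, the KL divergence for all $2N$ examples is at most
$$\frac{32N\tau^2\gamma^2}{3d}\le\frac{32}{75}<\frac12.$$
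Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, proves the claim.

Take whichever choice has the larger $\gamma$, and draw $\sigma$ uniformly. At an input with $z\ne z'$, we have $f_\sigma=\sigma_kz$. Predicting $f_\sigma$ there amounts to testing $\sigma_k$. Even given the other coordinates of $\sigma$, any test errs with probability at least $(1-\frac12)/2=\frac14$. These inputs have $P^*$-mass $\frac12$. By (2), the expected excess averaged over $\sigma$ is at least $\gamma/8$, so some $\sigma$ attains this bound.

Finally, $\max\{\epsilon,r/5\}\ge(\epsilon+r)/6$ for every $r\ge0$. Taking $r=\sqrt{d/N}$ gives
$$\frac\gamma8\ge\frac1{48}\min\left\{1,\frac{\epsilon+\sqrt{d/N}}\tau\right\}.\qquad∎$$

### A.6 Proof of Theorem 4

(a) Let $\Delta(x)$ be the $(K-1)\times K$ matrix with entries $P_e(x_2\mid x_1,y)-P_K(x_2\mid x_1,y)$. Then
$$B=P(x_1)\,\Delta\,\operatorname{diag}(\eta_1,\dots,\eta_K).$$
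By (M), each column of $\Delta$ is minus the sum of the others. All its maximal minors therefore have the same absolute value $V(x)$, and
$$b_y=P(x_1)^{K-1}\,V\prod_{k\ne y}\eta_k.$$
In particular, $\Omega=\{P(x_1)V>0\}$, and every $b_y$ is positive there. On $\Omega$,
$$\frac{(\prod_kb_k)^{1/(K-1)}}{b_y}=\frac{P(x_1)^KV^{K/(K-1)}\prod_k\eta_k}{P(x_1)^{K-1}V\prod_{k\ne y}\eta_k}=P(x_1,y)\,V(x)^{1/(K-1)}.$$
The last expression vanishes off $\Omega$.

By Hadamard's inequality and the inequality of arithmetic and geometric means,
$$V^{1/(K-1)}\le\frac1{K-1}\sum_{e,y}|\Delta_{ey}|.$$
The total mass is thus finite, and it is positive because $\Omega$ is not null. Since $V$ does not depend on $y$, the conditional is $P(y\mid x_1)$. Under (CI), $V$ depends only on $x_2$, which gives the remaining claims.

(b) Fix a nonconstant $c\in\{\pm\frac12\}^K$. Choose a basis $r_1,\dots,r_{K-2}$ of the orthogonal complement of $\{\mathbf 1,c\}$, with all entries in $(-1,1)$, and put $r_{K-1}=0$. Let $Y$ be uniform. Take $X_1\in\{\pm1\}$ and $X_2\in\{-1,0,1\}$ independent given $Y$, with, for $a,b\in\{\pm1\}$,
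$$P(X_1=a\mid y)=\frac{1+ac_y}2,$$
$$P_e(X_2=b\mid y)=\frac{(1+bc_y)(1+r_e(y))}4,\qquad P_e(X_2=0\mid y)=\frac{1-r_e(y)}2.$$
Orthogonality to $\mathbf 1$ and $c$ gives (M). At each input, the rows of $B$ are $r_1,\dots,r_{K-2}$ multiplied by one invertible diagonal matrix. Hence $B$ has full row rank.

In the first model, the observed input is $(X_1,X_2)$. In the second, it is $(X_2,X_1)$ when $X_2\ne0$, and $(X_1,0)$ otherwise. Both maps are one-to-one. For $b\ne0$, the joint density
$$\frac{(1+ac_y)(1+bc_y)(1+r_e(y))}{8K}$$
is symmetric in $a$ and $b$. The two models therefore have the same observed distributions.

At the observed input $(a,-a)$, the stable conditional is proportional to $1+ac_y$ in the first model and to $1-ac_y$ in the second. Since $c$ is nonconstant, their sets of maximizers are disjoint. In every environment, the two inputs of this form have total probability
$$2\sum_y\frac{\frac34\,(1+r_e(y))}{8K}=\frac3{16}.\qquad∎$$
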